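# LIMITS OF ASYMPTOTIC OPTIMALITY IN RIDGE REGRESSION WITH SEQUENTIALLY CHOSEN DESIGNS

Claude

*Autonomous unpublished manuscript*

For a fixed design, Li (1986) showed that Mallows' $C_L$ is asymptotically optimal whenever the smallest total squared error among ridge estimates tends to infinity. We determine how far this extends to sequentially chosen designs in the normal linear model with known variance. In a one-way layout with $p$ groups and at most $n$ observations, a new randomized rule is asymptotically optimal, for all means and sampling policies, if the smallest error is large compared with $p^{1/2}(\log n)^6$. When $n\ge p^{15}$, every rule that is not told the policy can fail at order $p^{1/2}$. For such rules, with $n=p^a$ and $a\ge15$ fixed, the minimax excess error is $p^{3/4}$ up to logarithmic factors. For nonorthogonal designs with $n\ge p^3$, every estimate can miss the best ridge estimate by a factor of order $\log n$, even if the policy is known.

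*Key words and phrases.* $C_L$, generalized cross-validation, lower bounds, optional stopping, ridge regression, sequential design.

## 1. Introduction

Consider the observations

$$y_t=x_t'\beta+e_t,\qquad t=1,\dots,n,$$

where $\beta\in\mathbb R^p$, $p\le n$, and the errors are independent and normal with a known variance, taken to be 1. The design is *sequential* if each $x_t$ is a function of the earlier observations and of an independent randomization. We call these functions the *policy*. The value $x_t=0$ is allowed, so sampling may end early. Let $X$ have rows $x_t'$, and put

$$\hat\beta(h)=(X'X+hI)^{-1}X'y,\qquad L(h)=\|X\hat\beta(h)-X\beta\|^2,\qquad L^*=\min_{0\le h\le\infty}L(h),$$

with $h=0,\infty$ understood as limits. A *selection rule* sees the pairs $(x_t,y_t)$ in order, may randomize, and returns $\hat h$. It is asymptotically optimal (a.o.) if

$$L(\hat h)/L^*\to1\quad\text{in probability.}\tag{1.1}$$

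For nonrandom $X$, Li (1986) proved (1.1) for the $C_L$ criterion of Mallows (1973) under a single condition, which is equivalent to

$$L^*\to\infty\quad\text{in probability.}\tag{A.1}$$

Under further conditions he proved it for the generalized cross-validation (GCV) of Craven and Wahba (1979). His argument starts by rotating $X$ to diagonal form. With integer eigenvalues, that form is the *one-way layout*: each nonzero $x_t$ is a coordinate vector, and the eigenvalues of $X'X$ are the group sizes. Sequential sampling turns these eigenvalues into stopping times, and it also makes the rotation unavailable. We shall see that the two effects have very different costs.

In a sequential one-way layout, $C_L$ and GCV can fail even when $L^*$ is of order $p$. Nevertheless Theorem 1 gives a rule that is a.o. for all means and policies under

$$L^*/\{p^{1/2}(\log n)^6\}\to\infty\quad\text{in probability.}\tag{A.2}$$

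Theorem 2 shows that, for $n\ge p^{15}$, every rule can fail when $L^*$ is of order $p^{1/2}$. Thus (A.2) is the correct replacement for (A.1), apart from the logarithm. For $n=p^a$ with $a\ge15$ fixed, the same theorems show that the minimax order of $L(\hat h)-L^*$ is $p^{3/4}$, again up to logarithms.

Without orthogonality, Theorem 3 exhibits, for $n\ge p^3$, a design on which $L^*$ is of order $p$ and every estimate can have error of order $p\log n$.

The rule in Theorem 2, like $C_L$ and GCV, is not told the policy, and the unfavorable policy is tailored to $\beta$. We do not know the threshold for one-way layouts when the policy is disclosed. Theorem 3 uses one policy, which may be disclosed.

The refinements of Li's theorem known to us do not cover arbitrary policies. For fixed designs, Kneip (1994) bounded the excess risk of $C_L$ by the order of the square root of the best risk, hence by $O(p^{1/2})$ here. Bellec and Yang (2020) reduced this to a constant by averaging ridge estimates. Patil et al. (2021) and Shinkyu (2026) studied GCV for independent random rows, and Ing and Wei (2005) studied order selection for stationary autoregressions.

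Work on arbitrary sequential designs has concentrated on a given estimate or on confidence sets; see Lai and Wei (1982), Abbasi-Yadkori, Pál and Szepesvári (2011), and Shin, Ramdas and Rinaldo (2021). Lattimore (2023) showed that the logarithm in the usual confidence bounds is unavoidable in continuous time. Theorem 3 adapts his idea of sampling orthogonally to the current estimate, and is included for contrast with Theorems 1 and 2.

Our rule estimates differences of losses. Such a difference is linear in $\beta$, with random coefficients. We approximate the coefficients by time integrals of adapted processes, which makes the main error a martingale. Correcting bias with predictable weights is an idea from Deshpande et al. (2018). The final step is a minimum-distance comparison of the kind described by Devroye and Lugosi (2001).

## 2. One-way layouts

Write $\ell=\log n$. The letter $C$ denotes absolute constants.

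**THEOREM 1.** *There are randomized selection rules $\hat h_1,\hat h_2$ such that, for all $n\ge3$, $p\le n$, $\beta\in\mathbb R^p$ and all sequential one-way layouts, with probability at least $1-C/n$,*

$$L(\hat h_1)\le(1+C/\ell)L^*+Cp^{1/2}\ell^6,\tag{2.1}$$

$$L(\hat h_2)\le L^*+Cp^{3/4}\ell^2.\tag{2.2}$$

*In particular, $\hat h_1$ is a.o. as $n\to\infty$ under* (A.2).

We may assume that $n$ is large. Let $N_i$ be the final size of group $i$. Sums over $i$ include only groups with $N_i\ge1$.

The rule first joins the successive partial sums in each group by independent Brownian bridges. This produces paths

$$S_i(t)=\beta_it+B_i(t),\qquad 0\le t\le N_i.$$

We regard the $B_i$ as initial pieces of independent standard Brownian motions on $[0,n]$. Suppose that $H_i$ is adapted to $S_i$. Running the paths in the order in which they were sampled shows that $\sum_i\int_0^{N_i}H_i\,dB_i$ is the final value of a continuous local martingale. Hence

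$$P\Big\{\Big|\sum_i\int_0^{N_i}H_i\,dB_i\Big|\ge x,\ \ \sum_i\int_0^{N_i}H_i^2\,dt\le v\Big\}\le2e^{-x^2/(2v)}.\tag{2.3}$$

We usually omit the subscript $i$ from now on.

Fix $h,h'\in[0,\infty]$ and put

$$\varphi(t)=\frac t{t+h}-\frac t{t+h'},\qquad z(t)=\frac{S(t)}{t^{1/2}},\qquad w(t)=\varphi(t)z(t).$$

The function $\varphi$ has constant sign, and direct differentiation gives

$$|\varphi|\le1,\qquad t|\varphi'(t)|\le|\varphi(t)|.\tag{2.4}$$

In particular, $t|\varphi(t)|$ is nondecreasing.

Since $\hat\beta_i(h)=S_i(N_i)/(N_i+h)$, with $b=\{\hat\beta(h)+\hat\beta(h')\}/2$ and $d=b-\beta$ we have

$$L(h)-L(h')=2\sum\varphi(N)S(N)\,d.\tag{2.5}$$

With $\Lambda=L(h)+L(h')$, the parallelogram law gives

$$\sum Nd^2\le\Lambda/2,\qquad\sum w(N)^2\le2\Lambda.\tag{2.6}$$

If $\varphi(N)S(N)$ were of the form $\int_0^NH\,dt$ with $H$ adapted, its product with $\beta$ could be estimated by $\int_0^NH\,dS$. This suggests replacing $\varphi S$ by a moving average. Two modifications are needed. Large values are truncated, and the time spent by $z$ near zero is treated separately.

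Choose $n^{-1/2}\le\delta\le1/2$ and $0\le r\le1$, and set $A=\delta^{-1/2}$. Let $[x]_A$ be the point of $[-A,A]$ nearest to $x$. For $t\ge1/4$ define

$$\nu(t)=1\{|z(t)|\le r\},\qquad\psi(t)=t^{1/2}[w(t)]_A,$$

$$Y(t)=\int_{1/4}^t\nu\varphi\,dS,\qquad Z(t)=\int_{1/4}^t\nu\varphi'S\,ds,\qquad T(t)=\int_{1/4}^t\nu\varphi\,ds,$$

and $G=\psi-Y-Z$. For $t<1/4$ put $\nu=Z=0$. Where $\nu=1$ we have $\psi=\varphi S$. The product rule therefore shows that

$$G\text{ is constant on every interval on which }\nu=1.\tag{2.7}$$

Next put

$$K(t)=\frac1{\delta t}\int_{(1-\delta)t}^tG(s)\,ds\quad(t\ge1/2),\qquad \Psi=\kappa K+Z,$$

where $\kappa(t)=\min\{1,(2t-1)_+\}$ and $\kappa K=0$ for $t\le1/2$. The process $\Psi$ is adapted and absolutely continuous, and it starts at zero. Write $H=\Psi'$ and $U=\varphi(N)S(N)-\psi(N)$. Evaluating all processes at $N\ge1$, we have

$$\varphi S=U+(G-K)+\Psi+Y.$$

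Our estimate of (2.5) is the observable quantity

$$\hat\Delta(h,h')=2\sum\Big\{U\Big(b-\frac SN\Big)+b\Psi-\int_0^NH\,dS+b(Y-bT)\Big\}.$$

Use $\beta\Psi=\int H\,dS-\int H\,dB$, $Y=\beta T+\int\nu\varphi\,dB$ and $b^2-\beta^2=d(b+\beta)$. These give the exact identity

$$\begin{aligned}&L(h)-L(h')-\hat\Delta(h,h')\\&\quad=2\sum\Big\{\frac{UB}N+d(b+\beta)T+d(G-K)+\int_0^N(H-\beta\nu\varphi)\,dB\Big\}.\end{aligned}\tag{2.8}$$

To define the candidates, let $s_*=1+\max_i|S_i(N_i)|$. Let $\mathcal H$ consist of $0$, $\infty$ and the numbers $h=\exp(j/n^2)$, $j\in\mathbb Z$, for which $|\log(hs_*)|\le3n$. Finally, let

$$\hat h\ \text{ minimize }\ \max_{h'\in\mathcal H}\hat\Delta(h,h')\ \text{ over }h\in\mathcal H.\tag{2.9}$$

Two lemmas prepare the analysis of this rule. Put $B^\nu(t)=\int_0^t\nu\,dB$.

**LEMMA 2.1.** *There is an event $\Omega$ of probability at least $1-C/n$ on which, for every group and all $0\le s\le t\le n$,*

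$$|B(t)-B(s)|+|B^\nu(t)-B^\nu(s)|\le C\{\ell(t-s+n^{-1})\}^{1/2},\tag{2.10}$$

$$\int_{1/4}^n\nu(u)\,\frac{du}u\le Cr\ell^2.\tag{2.11}$$

PROOF. For $B$, use the reflection principle and a union bound over a grid of mesh $1/n$ and over the groups. The process $B^\nu$ is a time-changed Brownian motion whose clock runs at speed at most 1, so it obeys the same bound.

For (2.11), suppose $r>0$ and consider an interval $[t,2t]$. From any time and state in this interval, the expected remaining time spent in $\{|S|\le r(2t)^{1/2}\}$ is at most

$$\int_0^t2r(2t)^{1/2}(2\pi v)^{-1/2}\,dv\le3rt.$$

By Markov's inequality and the strong Markov property, the total time exceeds $6jrt$ with probability at most $2^{-j}$. Take $j$ to be a sufficiently large multiple of $\ell$, and sum over $O(\ell)$ dyadic intervals. The case $r=0$ is immediate. □

On $\Omega$ we have $L(0)=\sum B(N)^2/N\le Cp\ell$. Also,

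$$\nu(t)=1\quad\text{implies}\quad\beta^2t\le C\ell.\tag{2.12}$$

**LEMMA 2.2.** *On $\Omega$, the set $\mathcal H$ is contained in a nonrandom set of at most $Cn^4$ points, and $\min_{\mathcal H}L\le L^*+1$.*

PROOF. Let $j$ be the sampled group with the largest $|\beta_j|$. By (2.10), $s_*$ is within a factor $n^2$ of $1+|\beta_j|$. Taking the union over the $p$ possible values of $j$ proves the first assertion.

Let $h^*$ minimize $L$, and let $f(h)$ be the vector with coordinates $N^{1/2}\hat\beta(h)$. Then

$$\|df/d\log h\|\le\|f(0)-f(h)\|\le L(0)^{1/2}+L(h)^{1/2}.$$

If $|\log(h^*s_*)|\le3n$, a neighboring grid point therefore has loss at most $L^*+Cn^{-2}L(0)$.

If $h^*s_*<e^{-3n}$, then $\|f(h^*)-f(0)\|\le p^{1/2}e^{-3n}$, so the point $0$ suffices. If $h^*>e^ns_*$, then $\|f(h^*)\|\le ne^{-n}$, so the point $\infty$ suffices.

In the remaining case $h^*s_*>e^{3n}$ and $s_*>e^n$. The group with the largest $|S(N)|$ then gives

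$$\|f(0)-f(h^*)\|\ge\frac{(s_*-1)\min(h^*,1)}{2n^{3/2}}\ge\frac{e^n}{4n^{3/2}}>2L(0)^{1/2}.$$

This contradicts $L(h^*)\le L(0)$. □

We claim that, with probability at least $1-C/n$, the four terms of (2.8) satisfy the following bounds for all $h,h'\in\mathcal H$:

$$\sum|UB/N|\le C(\delta\ell)^{1/2}\Lambda,\tag{2.13}$$

$$\sum|d(b+\beta)T|\le Cr\ell^2\Lambda,\tag{2.14}$$

$$\sum|d(G-K)|\le C\delta\Lambda+C(\delta\ell\Lambda W)^{1/2},\tag{2.15}$$

$$\Big|\sum\int_0^N(H-\beta\nu\varphi)\,dB\Big|\le C\ell^{3/2}(p/\delta)^{1/2}.\tag{2.16}$$

In (2.15) we may always take $W=p$. We may also take $W=\Lambda/r^2$ if $r\ge C_0(\delta\ell)^{1/2}$, for a suitable absolute constant $C_0$. Throughout the four proofs we work on $\Omega$.

PROOF OF (2.13). We have $|U|/N^{1/2}=(|w(N)|-A)_+\le w(N)^2/A$ and $|B(N)|/N^{1/2}\le C\ell^{1/2}$. Now apply (2.6). □

PROOF OF (2.14). Since $t|\varphi(t)|$ is nondecreasing, (2.11) gives $|T(N)|\le Cr\ell^2N|\varphi(N)|$. Moreover $|b|\le|S(N)|/N$ and $|b+\beta|\le2|b|+|d|$. Hence

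$$|d(b+\beta)T|\le Cr\ell^2\,N^{1/2}|d|\,\{2|w(N)|+N^{1/2}|d|\}.$$

The claim follows from (2.6) and the Cauchy–Schwarz inequality. □

PROOF OF (2.15). Let $t\ge1/2$ and $(1-\delta)t\le s\le t$. By (2.10),

$$|z(s)-(s/t)^{1/2}z(t)|=s^{1/2}\Big|\frac{B(s)}s-\frac{B(t)}t\Big|\le C(\delta\ell)^{1/2}.\tag{2.17}$$

Together with (2.4), this gives

$$w(s)=cw(t)+O\{|\varphi(t)|(\delta\ell)^{1/2}\},\qquad|\log c|\le3\delta.$$

For such $c$ we have $|[cx]_A-[x]_A|\le C\delta\min(|x|,A)$. Therefore

$$|\psi(t)-\psi(s)|\le Ct^{1/2}\{\delta\min(|w(t)|,A)+|\varphi(t)|(\delta\ell)^{1/2}\}.$$

By (2.4), the increment of $Z$ over $[s,t]$ is at most $C\delta t^{1/2}|\varphi(t)|$ in absolute value. The increment of $Y$ is

$$\beta\int_s^t\nu\varphi\,du+\int_s^t\varphi\,dB^\nu.$$

By (2.12), the first term is at most $C\delta(t\ell)^{1/2}|\varphi(t)|$ in absolute value. Integration by parts, (2.4) and (2.10) bound the second by $C(\delta t\ell)^{1/2}|\varphi(t)|$. Consequently

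$$|G(t)-G(s)|\le Ct^{1/2}\{\delta\min(|w(t)|,A)+|\varphi(t)|(\delta\ell)^{1/2}\}.\tag{2.18}$$

Let $\mathcal A$ be the set of groups for which $|z(s)|>r$ at some $s\in[(1-\delta)N,N]$. Outside $\mathcal A$, (2.7) gives $G(N)=K(N)$. Thus (2.18) and (2.6) yield

$$\sum\frac{\{G(N)-K(N)\}^2}N\le C\delta^2\Lambda+C\delta\ell\sum_{\mathcal A}\varphi(N)^2.$$

The last sum is at most $p$. If $r\ge C_0(\delta\ell)^{1/2}$, then (2.17) shows that $|z(N)|\ge r/2$ on $\mathcal A$. In that case the sum is at most $4r^{-2}\sum w(N)^2\le8\Lambda/r^2$. The Cauchy–Schwarz inequality and (2.6) complete the proof. □

PROOF OF (2.16). Since $\delta A=\delta^{1/2}$, the right side of (2.18) is at most $C(\delta t\ell)^{1/2}$. Differentiating $K$ gives

$$K'(t)=\frac{G(t)-G((1-\delta)t)}{\delta t}+\frac{G((1-\delta)t)-K(t)}t.$$

Hence $K'(t)^2\le C\ell/(\delta t)$. We also have $Z'(t)^2\le1/t$.

On $[1/4,1]$, the same estimates for $Y$ and $Z$ give $|G|\le C(A+\ell^{1/2})$. This bounds $\kappa'K$, which vanishes outside $[1/2,1]$. Finally, (2.12) gives $\beta^2\int_0^n\nu\,dt\le C\ell$. Altogether, on $\Omega$,

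$$\sum\int_0^N(H-\beta\nu\varphi)^2\,dt\le Cp\ell^2/\delta.$$

For nonrandom $h,h'$, the integrands are adapted. By (2.3), the probability that $\Omega$ holds and (2.16) fails is then at most $n^{-9}$, if the constant in (2.16) is large enough. A union bound over the $O(n^8)$ pairs supplied by Lemma 2.2 finishes the proof. □

PROOF OF THEOREM 1. Suppose that (2.8) is at most $\eta\Lambda+R$ in absolute value for all pairs in $\mathcal H$, where $\eta\le1/2$. Let $h_0$ minimize $L$ on $\mathcal H$. By (2.9),

$$(1-\eta)L(\hat h)-(1+\eta)L(h_0)-R\le\hat\Delta(\hat h,h_0)\le\max_{h'}\hat\Delta(h_0,h')\le2\eta L(h_0)+R.$$

Lemma 2.2 now gives

$$L(\hat h)\le(1+8\eta)(L^*+1)+4R.\tag{2.19}$$

For $\hat h_1$, take $r=\ell^{-3}$ and $\delta=\ell^{-9}$, and use $W=\Lambda/r^2$. Then (2.13)–(2.16) allow $\eta=C/\ell$ and $R=Cp^{1/2}\ell^6$. This proves (2.1).

If $p<\ell^4$, take $\hat h_2=0$; then (2.2) follows from $L(0)\le Cp\ell$. Otherwise take $r=0$ and $\delta=p^{-1/2}$, and use $W=p$. Since $p^{1/4}\Lambda^{1/2}\le p^{-1/4}\Lambda+p^{3/4}$, we may take $\eta=C\ell^{1/2}p^{-1/4}$ and $R=C\ell^{3/2}p^{3/4}$. Inserting $L^*\le Cp\ell$ in (2.19) proves (2.2). □

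## 3. Lower bounds

We first show that neither exponent of $p$ in Theorem 1 can be reduced.

**THEOREM 2.** *Let $p\to\infty$, $n\ge p^{15}$, and $20\le\theta=\theta_p\le p^{1/4}$. For every sequence of selection rules there are vectors $\beta$ and sequential one-way layouts such that*

$$P\{\theta^2p^{1/2}/10\le L^*\le\theta^2p^{1/2}/5\}\to1,\tag{3.1}$$

$$\liminf P\{L(\hat h)-L^*\ge\theta p^{1/2}/20\}\ge1/3.\tag{3.2}$$

The idea is to stop about $p^{1/2}$ groups according to their unobserved errors. The other groups are too numerous for this selection to be detected from them.

PROOF. We construct two models, labeled $+$ and $-$, with the same prior on $\beta$. Call the first $q=\lfloor p/2\rfloor$ groups the *pool*. In the pool let $\beta_i=\theta+\gamma_i$, with $\gamma_i$ independent $N(0,1)$. The other means are zero. Put $\rho=1/(4p^{1/2})$.

Given $\beta$, the policy has three steps.

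1. Observe each group of the pool once, with error $\varepsilon_i$. Put $u_i=\varepsilon_i-\gamma_i$. In model $\pm$, stop group $i$ with probability $2\rho\,1\{\pm u_i>0\}$, independently over $i$. Let $k$ be the number stopped.
2. Sample each remaining group of the pool, in index order, until the first integer $t\ge p^{11}$ with $|S_i(t)-t\beta_i|\le\log p$. Stop at $t=p^{14}$ if this has not occurred.
3. Take $p^3$ observations from each of $J=\min(\lfloor k\theta^2\rfloor,p-q)$ groups outside the pool.

For each fixed $\beta$, these are sequential designs using at most $p^{15}$ observations.

We begin by comparing the laws of the data. The variables $u_i$ and $v_i=\varepsilon_i+\gamma_i$ are independent $N(0,2)$. A stopped group reveals only $v_i$. Its probability of being stopped is $\rho$, and its conditional law for $v_i$ is the same in both models.

For each group of the pool that is not stopped, give the statistician $u_i$, $v_i$ and all subsequent errors. Together with the errors outside the pool, this enlarged experiment determines the data in the same way in both models. Its Hellinger affinity for one group of the pool is

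$$\rho+(1-2\rho)^{1/2}\ge1-\rho^2.$$

The total variation distance between the two laws of the data is therefore at most $(2q\rho^2)^{1/2}\le1/4$. In particular,

$$P_+\{\hat h\le p\}+P_-\{\hat h>p\}\ge3/4.\tag{3.3}$$

We next compute the losses. In both models $k/p^{1/2}\to1/8$ in probability, and $J=\lfloor k\theta^2\rfloor$ with probability tending to 1.

The groups of step 2 contribute $o_P(1)$ to $L(h)$, uniformly for $h\le p^4$. To see this, recall that Brownian motion has no zero in $[p^{11},p^{14}]$ with probability $(2/\pi)\arcsin p^{-3/2}$. With probability tending to 1, every $B_i$ thus has such a zero, and none oscillates by more than $\log p$ on a unit interval in this range. On that event the contribution is at most

$$p^{-11}\sum_{i\le q}(\log p+p^4|\beta_i|)^2=o_P(1).$$

The groups of step 3 contribute $\{p^3/(p^3+h)\}^2F$, where $F$ is conditionally $\chi^2_J$. The stopped groups contribute $\sum\{S_i(1)/(1+h)-\beta_i\}^2$. Let $D$ be the sum of $\beta_i^2$ over the stopped groups. Over those groups, $D$ and $\sum S_i(1)^2$ are $O_P(p)$, while $\sum\varepsilon_i^2=k+o_P(k)$. Since all contributions are nonnegative, we obtain

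$$\inf_{h\le p}L(h)\ge F-o_P(1),\qquad L(0)=F+k+o_P(k),\tag{3.4}$$

$$\inf_{h>p}L(h)\ge D-O_P(1),\qquad L(p^4)=D+o_P(1).\tag{3.5}$$

For a stopped group in model $\pm$, the variable $\gamma_i=(v_i-u_i)/2$ has mean $\mp\pi^{-1/2}$ and second moment 1. Hence

$$D=k\theta^2\mp2\pi^{-1/2}\theta k+k+o_P(\theta k),\qquad F=k\theta^2+o_P(\theta k).$$

Since $\theta\ge20$ and $2\pi^{-1/2}>1.1$, with probability tending to 1 we have $F-D\ge\theta k$ in model $+$, and $D-F\ge\theta k$ in model $-$.

By (3.4) and (3.5), the following then hold on an event whose probability tends to 1. The loss $L^*$ lies between the bounds in (3.1). Every $h\le p$ in model $+$, and every $h>p$ in model $-$, satisfies

$$L(h)-L^*\ge\theta k/2\ge\theta p^{1/2}/20.$$

By (3.3), in one of the models the rule chooses the wrong side of $p$ with probability at least $3/8$.

It remains to fix $\beta$. By Markov's inequality, the preceding event has conditional probability $1-o(1)$, uniformly over a set of $\beta$ of prior probability $1-o(1)$. For some $\beta$ in that set, the wrong side is chosen with conditional probability at least $3/8-o(1)$. This proves (3.1) and (3.2). □

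Taking $\theta=20$ and $\theta=p^{1/4}$ gives the lower bounds in the following statement. Theorem 1 gives the upper bounds.

**COROLLARY.** *Let $p\to\infty$ and $n=p^a$, where $a\ge15$ is a fixed integer. Consider all means and all sequential one-way layouts, with the policy not disclosed to the rule.*

(i) *One rule is a.o. whenever $L^*/\{p^{1/2}(\log p)^6\}\to\infty$ in probability. Every rule can have $L(\hat h)/L^*\ge1+1/80$, with probability bounded away from zero, when $L^*$ is of order $p^{1/2}$.*

(ii) *One rule has $L(\hat h)-L^*=O_P\{p^{3/4}(\log p)^2\}$ uniformly. No rule has $L(\hat h)-L^*=o_P(p^{3/4})$ uniformly.*

We turn to designs that are not orthogonal.

**THEOREM 3.** *Let $p\to\infty$ and $n\ge p^3$. There is a sequence of policies, not depending on $\beta$ and satisfying $\|x_t\|\le1$, with the following property. For every sequence of estimates $\tilde\beta$ there are vectors $\beta$ with $\|\beta\|^2\le2p$ such that*

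$$P\{p/10\le L^*\le p\}\to1,\qquad\liminf P\{\|X(\tilde\beta-\beta)\|^2\ge p\log n/60\}\ge1/3.$$

PROOF. Put $q=\lfloor p/3\rfloor$, $m=\lfloor n/p\rfloor$, $\tau=\frac12\log m$ and $\eta=\tau/m$. Form $q$ single coordinates and $q$ disjoint pairs of coordinates. Observe each single coordinate once.

Within each pair take $m$ observations as follows. Let

$$V_t=I+\sum_{j\le t}x_jx_j',\qquad b_t=V_t^{-1}\sum_{j\le t}x_jy_j,$$

and choose $x_t\in\mathbb R^2$, by a fixed measurable rule, so that

$$x_t'b_{t-1}=0,\qquad x_t'V_{t-1}^{-1}x_t=\eta.$$

Then $\det V_t=(1+\eta)^t\le e^\tau$. Since $V_t\ge I$, it follows that $\|x_t\|^2\le\eta e^\tau\le1$.

Under prior 1, these $3q$ coordinates are independent $N(0,1)$. Under prior 0, the single coordinates have this law and the pairs are zero. Unused coordinates are zero under both.

Under prior 1, the posterior of a pair at time $t$ is $N(b_t,V_t^{-1})$. The observations on the pairs are therefore independent $N(0,1+\eta)$. Under prior 0 they are independent $N(0,1)$. The Kullback–Leibler divergence between the two laws of the data is at most $qm\eta^2/4=q\tau^2/(4m)\to0$.

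The single coordinates contribute at least $q/2+o_P(q)$ to $L^*$, as is seen by minimizing over their common shrinkage factor. Under prior 0, $L(\infty)=q+o_P(q)$. Under prior 1, the pairs' contribution to $L(1)$ is stochastically at most $\chi^2_{2q}$, by the form of the posterior. Thus $L(1)\le5q/2+o_P(q)$. This gives the bounds on $L^*$ under both priors.

The Sherman–Morrison formula and $x_t'b_{t-1}=0$ give

$$b_m'V_mb_m=\frac\eta{1+\eta}\sum_{t\le m}y_t^2.$$

Under prior 1, the sum of these quantities over the pairs is $q\tau\{1+o_P(1)\}$, whereas $\sum\|b_m\|^2=O_P(q)$. The fitted vector for $h=1$, restricted to the observations on the pairs, consequently has squared norm $q\tau\{1+o_P(1)\}$. So does the corresponding part of $X\beta$, because the squared distance between them is $O_P(q)$. Under prior 0 that part of $X\beta$ is zero.

Consider the event that the same part of $X\tilde\beta$ has squared norm at least $q\tau/4$. Under prior 0, this event implies an error of at least $q\tau/4$. Under prior 1, its complement implies an error of at least $\{1-o_P(1)\}q\tau/4$. The two probabilities add up to at least $1-o(1)$, and $q\tau/4\ge\{1-o(1)\}p\log n/36$. Fixing $\beta$ as in the proof of Theorem 2 completes the argument. □

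The order $p\log n$ in Theorem 3 is exact. Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011) implies that, for every sequential design, with probability at least $1-\alpha$,

$$L(1)^{1/2}\le\{\log\det(I+X'X)+2\log(1/\alpha)\}^{1/2}+\|\beta\|.$$

Thus the constant choice $h=1$ has error $O_P(p\log n)$ whenever $\|x_t\|\le1$ and $\|\beta\|^2\le2p$.

We close by showing that $C_L$ and GCV cannot take the place of $\hat h_1$, even for a two-stage policy that does not involve $\beta$.

**EXAMPLE.** Let $n=2p^2$, and let the $\beta_i$ be independent $N(0,1/p)$. Take $p$ observations from each group. Take $p$ more if the square of their sum is at most $2p$.

Divide group sizes and $h$ by $p$, divide sums by $p^{1/2}$, and multiply means by $p^{1/2}$. A group then has a standard normal mean, size $N\in\{1,2\}$, and partial sums $S_1,S_2$. By the law of large numbers, uniformly in $h\in[0,\infty]$,

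$$p^{-1}L(h)\to E\frac N{N+1}+E\Big\{NS_N^2\Big(\frac1{N+h}-\frac1{N+1}\Big)^2\Big\}.$$

The limit has a positive minimum, attained only at $h=1$.

The $C_L$ criterion is the residual sum of squares plus twice the trace of the hat matrix. After removal of a term free of $h$ and division by $p$, it converges uniformly to

$$c(h)=E\Big\{\frac{h^2S_N^2}{N(N+h)^2}+\frac{2N}{N+h}\Big\}.$$

Put $g=E(S_1^2/2-1)_+>0$. Since $E(S_2^2/6-1\mid S_1)=\frac34(S_1^2/2-1)$, we find

$$c'(1)=2E\Big\{\frac N{(N+1)^2}\Big(\frac{S_N^2}{N(N+1)}-1\Big)\Big\}=2\Big(\frac g4-\frac g6\Big)>0.$$

Hence the $C_L$ choice stays away from 1, and its loss ratio stays above a constant greater than 1, with probability tending to 1.

The residual sum of squares divided by $n$ tends to 1 uniformly in $h$, and the trace of the hat matrix is at most $p=o(n)$. Therefore $n$ times the GCV criterion differs from the $C_L$ criterion by $o_P(p)$, uniformly in $h$, and GCV fails too. As before, these conclusions hold along suitable fixed vectors $\beta$. Since $L^*$ is of order $p$, condition (A.2) holds and $\hat h_1$ is a.o.
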